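\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title[Limits of Dobrushin Bounds for Finite Window Policies]{How Far the Dobrushin Bounds for Finite Window Policies in POMDPs Can Be Refined}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Demirci, Kara and Y\"uksel showed that a sliding window of length $N$ loses $O\big((\theta(1+q))^N\big)$ in a discounted partially observable Markov decision process (POMDP) with a compact state space, finite observation and action sets, and Lipschitz transitions and costs. Here $\theta$ bounds half the product of the diameter of the state space and the total variation Lipschitz constant of the transitions, and $q$ bounds the contraction coefficient of the observation channel. For $0<\theta<1$ and $0<q\le1$ we study the best rate $\rho(\theta,q)$ that can replace $\theta(1+q)$ in this class. We prove that (i) the worst-case rate of the best window policy equals the worst-case rate of filter stability, (ii) the possible improvement $\theta(1+q)-\rho$ lies between $3/5$ and $4$ times $\theta^2q^2/(1-\theta+q)$, and (iii) as $\theta\to0$,
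\[
\rho(\theta,q)=(1+q)\theta-\frac{q^2(3+q)}{2(1+q)}\,\theta^2+O(\theta^{5/2}).
\]
For unrestricted channels we obtain the finer expansion
\[
\rho(\theta,1)=2\theta-\theta^2-\theta^{5/2}-\tfrac12\theta^{11/4}-\tfrac14\theta^{23/8}-\cdots+O(\theta^3).
\]
Thus the channel factor $1+q$ is necessary to first order, and no algebraic formula in $\theta$ gives the optimal rate for $q=1$.
\end{abstract}

\maketitle

\section{Introduction}
A controller that keeps only its recent observations and actions pays for what it forgets. We ask how large this loss can be when the model is known only through two contraction coefficients.

Let $\X$ be a standard Borel state space, and let the observation space $\Y$ and the action space $\U$ be finite. The initial state $X_0$ has prior $z_0^-$, and
\[
Y_t\sim Q(\cdot|X_t),\qquad X_{t+1}\sim\T(\cdot|X_t,U_t).
\]
An admissible policy selects $U_t$ as a function of $I_t=(Y_{[0,t]},U_{[0,t-1]})$. An \emph{$N$-window policy} selects $U_t$, for $t\geq N$, as a function of
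\[
I_t^N=(Y_{[t-N,t]},U_{[t-N,t-1]}).
\]
This function may depend on $t$, on the model, on the prior and on independent randomness.

As in \cite{KY23,DKY}, a warm-up policy $\hat\gamma$ acts at times $0,\dots,N-1$, and costs are counted from time $N$. Given a bounded cost $c$ and a discount factor $\beta\in(0,1)$, a policy $\gamma$ that takes over at time $N$ has cost and loss
\[
J_{\beta,N}(\gamma)=E\Big[\sum_{t\ge N}\beta^{t-N}c(X_t,U_t)\Big],\qquad
\Loss_N(\gamma)=J_{\beta,N}(\gamma)-\inf_{\gamma'}J_{\beta,N}(\gamma').
\]
The infimum is over admissible policies that follow the same warm-up. The next section recalls the known bounds on this loss and states what we add.

\section{Literature Review and Contributions}
Kara and Y\"uksel \cite{KY22,KY23} related the loss to filter stability. Let $z_t^-$ be the law of $X_t$ given the observations and actions before time $t$. Fix a probability measure $z^*$ that dominates $z_0^-$ and every $\T(\cdot|x,u)$. Let $z_{t,N}$ and $z^*_{t,N}$ be the filters for $X_{t+N}$ obtained by running the Bayes recursion on $I_{t+N}^N$ from $z_t^-$ and from $z^*$. Set
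\[
L_t^N=\sup E\|z_{t,N}-z_{t,N}^*\|_{TV},\qquad
\bar L_t^N=\sup E\,W_1(z_{t,N},z_{t,N}^*),
\]
with suprema over admissible policies. Replacing the predictor at the start of each window by $z^*$ gives a finite MDP on windows. Its optimal policy $\tilde\varphi^N$ satisfies \cite[Theorem 3]{KY23}
\begin{equation}\label{eq:KY}
\Loss_N(\tilde\varphi^N)\le\frac{2\|c\|_\infty}{1-\beta}\sum_{t\ge0}\beta^tL_t^N.
\end{equation}

Demirci, Kara and Y\"uksel \cite{DKY} proved a Wasserstein version of \eqref{eq:KY}. For a compact state space of diameter $D$, a transition kernel that is $\alpha$-Lipschitz in total variation and a Lipschitz cost, they showed that $\bar L_t^N$ and $\Loss_N(\tilde\varphi^N)$ are at most a constant times
\begin{equation}\label{eq:DKY}
\Big(\frac{\alpha D}{2}\,(2-\delta(Q))\Big)^N,
\end{equation}
where $\delta(Q)$ is the Dobrushin coefficient of the channel. With $\theta=\alpha D/2$ and $q=1-\delta(Q)$, the rate is $\theta(1+q)$. They also gave sample path bounds by the Hilbert metric method of \cite{LO}. We consider only the bounds in expectation.

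The factor $2-\delta(Q)$ goes back to McDonald and Y\"uksel \cite{MY}. It says that a more informative channel may slow forgetting, and it enters their proof through a triangle inequality. Their Example 3.3 has a single Bayes update that expands total variation by $1.24$, against a bound of $1.8$. This leaves open whether such expansions can accumulate over time. For large $\theta$ they cannot do so fully. Boyen and Koller \cite{BK} showed that, in a finite model, the expected relative entropy between two filters contracts by the factor $\theta$ at each step. This gives the rate $\sqrt\theta$ in total variation; see \cite{PT} for a version under a Doeblin condition. For $\theta\le1/4$, the rate in \eqref{eq:DKY} is the best one known to us. Recent work such as \cite{JK,Mehta} obtains rates from other properties of the model.

The negative results known to us concern different questions. Kaijser's unstable filter \cite{Kaijser} has $\theta=1$. Slow forgetting under observability assumptions is studied in \cite{GMR,DJS}, and short-memory prediction without mixing in \cite{SKLV,PT}. Kutay, Eryilmaz and Shroff \cite{KES} bound from below the loss of controllers with a given number of memory bits. We know of no earlier lower bound showing that the factor $2-\delta(Q)$ is needed in the rate.

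\medskip
\noindent{\bf Contributions.} Fix $0<\theta<1$ and $0<q\le1$. Let $\rho(\theta,q)$ be the worst-case rate of filter stability in the class of \cite{DKY} with these parameters (Assumption \ref{ass} and Definition \ref{def}).
\begin{itemize}
\item[(i)] [A Lower Bound for All Window Policies] For each $\beta$ and each $r<\rho$, we construct one finite POMDP in the class, with a prior and a warm-up policy, in which every $N$-window policy loses at least a constant times $r^N$ for all $N$ (Theorem \ref{thm:loss}). Hence neither another analysis nor another window policy can improve on the rate $\rho$.
\item[(ii)] [The Size of the Possible Improvement] The gap $\theta(1+q)-\rho$ equals $\theta^2q^2/(1-\theta+q)$ up to absolute constants (Theorem \ref{thm:gap}). So \eqref{eq:DKY} is sharp to first order as $\theta\to0$, and also as $q\to0$ with $\theta$ fixed.
\item[(iii)] [Expansion of the Optimal Rate] We find the exact coefficient of $\theta^2$ for every $q$. For $q=1$ we find all terms larger than $\theta^3$ (Theorem \ref{thm:exp}). There are infinitely many, and it follows that $\rho(\cdot,1)$ is not algebraic.
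\end{itemize}

Three standard ideas enter the proofs. The linearization in Section \ref{sec:lin} is a form of the likelihood ratio representation of the filter error \cite{CLH}. The reduction in Section \ref{sec:red} is a comparison of experiments \cite{Blackwell} with an erasure kernel, as in the theory of strong data processing inequalities \cite{PW}. The repetition of a finite block in Theorem \ref{thm:loss} is analogous to the approximation of a joint spectral radius by periodic products \cite{BW}.

\section{Notation and preliminaries}
\subsection{The class of models}
For a signed measure $\sigma$, write $\|\sigma\|=\frac12\|\sigma\|_{TV}$. If $\sigma$ has total mass zero, then $\|\sigma\|=\max_E\sigma(E)$. The \emph{contraction coefficient} of a kernel $K$ is
\[
1-\delta(K)=\sup_{x,x'}\|K(\cdot|x)-K(\cdot|x')\|.
\]
We write $\sigma K$ for the image of $\sigma$ under $K$, and $\delta_x$ for the point mass at $x$.

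\begin{assumption}\label{ass}
The sets $\Y$ and $\U$ are finite, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $(\X,d)$ is a compact metric space of diameter $D$.
\item $\|\T(\cdot|x,u)-\T(\cdot|x',u)\|_{TV}\le\alpha d(x,x')$ for all $x,x',u$, and $\alpha D/2\le\theta$.
\item $1-\delta(Q)\le q$.
\item $c(\cdot,u)$ is Lipschitz for each $u$.
\end{enumerate}
\end{assumption}

This is Assumption 1 of \cite{DKY}, with the two factors in \eqref{eq:DKY} bounded by $\theta$ and $1+q$. By a \emph{finite model} we mean a model with finite $\X$ in which each $\T(\cdot|\cdot,u)$ has contraction coefficient at most $\theta$, and $Q$ has contraction coefficient at most $q$. It satisfies Assumption \ref{ass} with the discrete metric and $\alpha=2\theta$.

\subsection{The worst-case rate}\label{sec:lin}
A \emph{strategy} $g$ sets $U_k=g(Y_{[1,k]})$ for $k\ge0$. Thus it ignores $Y_0$, and $U_0$ is constant. For $X_0\sim\mu$, let $\pi_n^\mu=P^\mu(X_n\in\cdot\,|Y_{[1,n]})$.

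\begin{definition}\label{def}
Let $a_n=\sup E^\mu\|\pi_n^\mu-\pi_n^\nu\|$, where the supremum is over models satisfying Assumption \ref{ass}, strategies, and priors $\mu\ll\nu$. Set
\[
\rho=\rho(\theta,q)=\lim_{n\to\infty}a_n^{1/n}.
\]
\end{definition}

The limit exists by Lemma \ref{lem:finite} below, and it is nondecreasing in $q$.

Fix a model, a strategy and a \emph{reference} prior $\nu$. For $y\in\Y^n$, the map $M_y\mu=P^\mu(X_n\in\cdot\,,Y_{[1,n]}=y)$ extends linearly to signed measures. Words with $M_y\nu=0$ are omitted from all sums. For a signed measure $\sigma\ll\nu$, put
\begin{equation}\label{eq:lin}
\nu_y=\frac{M_y\nu}{(M_y\nu)(\X)},\qquad
\sigma_y=M_y\sigma-(M_y\sigma)(\X)\,\nu_y,\qquad
\Phi_n(\nu,\sigma)=\sum_{y\in\Y^n}\|\sigma_y\|.
\end{equation}
Then $\Phi_n(\nu,\cdot)$ is a seminorm. The measure $\sigma_y$ has mass zero, and it is unchanged when a multiple of $\nu$ is added to $\sigma$. Consequently
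\[
E^\mu\|\pi_n^\mu-\pi_n^\nu\|=\Phi_n(\nu,\mu)=\Phi_n(\nu,\mu-\nu).
\]
For the same reason, $(\nu_y,\sigma_y)$ can be computed one letter at a time. Each step applies the transition kernel to both measures and then performs the update
\begin{equation}\label{eq:update}
\nu_y(dx)=\frac{Q(y|x)\nu(dx)}{\nu Q(y)},\qquad
\sigma_y(dx)=Q(y|x)\sigma(dx)-\sigma Q(y)\,\nu_y(dx).
\end{equation}

\begin{lemma}\label{lem:finite}
The limit defining $\rho$ exists. The value of $a_n$ is unchanged if the supremum is restricted to finite models.
\end{lemma}
\begin{proof}
If $\sigma$ has mass zero, its Jordan decomposition gives $\Phi_m(\nu,\sigma)\le2a_m\|\sigma\|$. Applying this to each $(\nu_y,\sigma_y)$ gives $a_{n+m}\le2a_na_m$. The limit exists by Fekete's lemma.

Now fix a model, a strategy and $\sigma=\mu-\nu$. Choose Borel sets $E_y$ with $\sigma_y(E_y)=\|\sigma_y\|$. Partition $\X$ into finitely many Borel cells of diameter at most $\varepsilon$, such that each $E_y$ is a union of cells and $Q(\cdot|x)$ varies by at most $\varepsilon$ on each cell. Evaluate $\T$ and $Q$ at one point of each cell, and project the priors onto the cells. This defines a finite model on the cells.

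The two models can be coupled so that their cells and observations agree up to time $n$, except with probability at most $n(1+\alpha)\varepsilon$. For each word with $M_y\nu\neq0$, the number $\sigma_y(E_y)$ is a continuous function of the probabilities of the events $\{Y_{[1,n]}=y\}$ and $\{Y_{[1,n]}=y,X_n\in E_y\}$ under the two priors. Let $\varepsilon\to0$.
\end{proof}

\section{Main Results}
Throughout, $0<\theta<1$ and $0<q\le1$.

\subsection{The value of the rate}
\begin{theorem}\label{thm:gap}
We have $\theta<\rho(\theta,q)\le2\theta-\theta^2$, and
\[
\frac35\cdot\frac{\theta^2q^2}{1-\theta+q}\ \le\ \theta(1+q)-\rho(\theta,q)\ \le\ 4\cdot\frac{\theta^2q^2}{1-\theta+q}.
\]
\end{theorem}

\begin{theorem}\label{thm:exp}
\begin{enumerate}[label=(\roman*)]
\item As $\theta\to0$, uniformly in $q$,
\[
\rho(\theta,q)=(1+q)\theta-\frac{q^2(3+q)}{2(1+q)}\,\theta^2+O(\theta^{5/2}).
\]
\item For $\theta\le1/16$,
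\[
\Big|\rho(\theta,1)-\Big(2\theta-\theta^2-\sum_{j\ge1}2^{1-j}\,\theta^{\,3-2^{-j}}\Big)\Big|\le20\,\theta^3.
\]
\end{enumerate}
\end{theorem}

The upper bounds on $\rho$ are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:ex}. Those proofs do not use the rest of this section.

\begin{corollary}
No nonzero polynomial $F$ satisfies $F(\theta,\rho(\theta,1))=0$ for all small $\theta>0$.
\end{corollary}
\begin{proof}
Otherwise, by Puiseux's theorem, $\rho(\theta,1)$ agrees along a sequence $\theta\to0$ with a convergent Laurent series in $\theta^{1/m}$, for some integer $m$. Asymptotic expansions in powers of $\theta$ along a sequence are unique. By Theorem \ref{thm:exp}(ii), the series therefore contains the power $\theta^{3-2^{-j}}$ for every $j$. This is impossible once $2^j>m$.
\end{proof}

\subsection{Performance loss of every sliding window policy}
\begin{theorem}\label{thm:loss}
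Let $\beta\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item Under Assumption \ref{ass}, for every prior, warm-up policy and dominating $z^*$,
\[
\bar L_t^N\le Da_N,\qquad L_t^N\le2a_N,\qquad
\Loss_N(\tilde\varphi^N)\le\frac{4\|c\|_\infty}{(1-\beta)^2}\,a_N.
\]
\item For every $r\in(0,\rho)$ there are a finite model, a cost, a prior, a warm-up policy and a constant $C>0$ such that
\[
\Loss_N(\gamma)\ge Cr^N
\]
for every $N\ge1$ and every $N$-window policy $\gamma$.
\end{enumerate}
\end{theorem}

Slow forgetting does not by itself imply (ii). A small error in the belief need not change the best action. Moreover, the window contains past actions, in which a policy can store old information. We deal with the first issue by periodically returning the reference belief to a point where two actions tie. We deal with the second by charging for any use of the actions as extra memory.

The construction repeats a block supplied by the next lemma. Let $\Phi_n^-(\nu,\mu)$ be defined as in \eqref{eq:lin}, except that $\mu$ and $\nu$ are laws of $X_1$ before $Y_1$ is observed.

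\begin{lemma}\label{lem:block}
Let $\theta<r<\rho$. There are $n\geq1$, a finite model, a strategy and probability measures $\mu,\nu$ such that
\[
(1-\theta)\mu\le\nu,\qquad \theta(1-\theta)\,\Phi_n^-(\nu,\mu)>r^n.
\]
\end{lemma}
\begin{proof}
Let $b_n$ be the supremum of $\Phi_n^-(\nu,\mu)$ over finite models, strategies and pairs with $(1-\theta)\mu\le\nu$. Take any finite model and any $\mu\ll\nu$, and let $T$ be the first transition kernel. The measure $\mu T\wedge\nu T$ has mass at least $1-\theta$. Hence $\mu T=(1-\theta)\mu'+\theta\mu''$ for probability measures with $(1-\theta)\mu'\le\nu T$ and $\mu''\ll\nu T$.

Conditioning on $Y_1$ gives $\Phi_n^-(\nu T,\mu'')\le a_{n-1}$. Since $\Phi_n(\nu,\mu)=\Phi_n^-(\nu T,\mu T)$, the triangle inequality and Lemma \ref{lem:finite} give
\[
a_n\le(1-\theta)b_n+\theta a_{n-1}.
\]
If $b_n/r^n$ were bounded, then $a_n/r^n$ would be bounded too, contrary to $r<\rho$.
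\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
(i) Condition on $I_t$ and on any randomness of the policy. The two filters at time $t$ form a pair $\mu\ll\nu$, and the rest of the policy is a strategy. Hence $L_t^N\le2a_N$. The other bounds follow from $W_1(\mu,\nu)\le D\|\mu-\nu\|$ and \eqref{eq:KY}.

(ii) Since $\theta<\rho<1$, we may assume $\theta<r<1$.

\emph{Step 1: the block.} Take $n$, $\mu$, $\nu$, a strategy $g$ and a model $(\X^\circ,\Y^\circ,\T^\circ,Q^\circ)$ from Lemma \ref{lem:block}. Put $\sigma=\mu-\nu$ and $\kappa=\theta(1-\theta)$. Since $(1-\theta)\mu\le\nu$, the measure $\nu+b\sigma$ is a probability measure whenever $|b|\le\kappa$.

Add a symbol $*$, and let $\Y=\Y^\circ\cup\{*\}$ and $m=|\Y|$. Extend $g$ arbitrarily to words containing $*$. For $y\in\Y^n$, compute $M_y,\nu_y,\sigma_y$ from time $1$ with the channel $Q_\varepsilon=(1-\varepsilon)Q^\circ+\varepsilon/m$. Each term of $\Phi_n^-$ that is present at $\varepsilon=0$ is continuous there. So we can fix $\varepsilon>0$ with
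\[
\Lambda:=\kappa\sum_{y\in(\Y^\circ)^n}\|\sigma_y\|\ge r^n.
\]
Let $E_y=\{\sigma_y>0\}$ if $y\in(\Y^\circ)^n$, and $E_y=\emptyset$ otherwise. Set $h_y=\kappa(\1_{E_y}-\nu_y(E_y))$. Then
\begin{equation}\label{eq:h}
\nu_y(h_y)=0,\qquad \sigma_y(h_y)=\kappa\|\sigma_y\|\,\1\{y\in(\Y^\circ)^n\}.
\end{equation}
Also set $f=\1_{\{\sigma>0\}}-\nu(\{\sigma>0\})$. Then $|f|\le1$, $\nu(f)=0$ and $\sigma(f)=\|\sigma\|>0$.

\emph{Step 2: the POMDP.} A state is a triple $(\xi,s,v)$, where $\xi\in\X^\circ$, $s\in\Y$, and $v$ is a word over $\Y$ of length less than $n$. The channel is
\[
Q(y|\xi,s,v)=(1-\varepsilon)Q^\circ(y|\xi)+\varepsilon q\1\{y=s\}+\varepsilon(1-q)/m.
\]
An action is either \textsf{start} or a pair $(y,e)$. The \emph{report} $y$ is a word of length between $1$ and $n$. The \emph{bet} $e$ is $+1$ or $-1$ if $y$ is the one-letter word $*$, and is $0$ otherwise. In every transition the new coordinate $s'$ is uniform and independent of everything else. The other coordinates move as follows.
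\[
\begin{array}{l|l|l}
\text{action}&\text{law of }\xi'&v'\\\hline
(y,e),\ |y|<n&\T^\circ(\cdot|\xi,g(y))&y\\
(y,e),\ |y|=n&\nu+h_y(\xi)\sigma&\text{empty}\\
\textsf{start}&\nu+\kappa(\1\{s=*\}-1/m)\sigma&\text{empty}
\end{array}
\]
Each transition kernel has contraction coefficient at most $\theta$. That of $Q$ is at most $(1-\varepsilon)q+\varepsilon q=q$. So this is a finite model.

Put $\zeta=\varepsilon q/m$ and $\eta=\zeta(1-\beta)/2$. The action \textsf{start} costs $1$, and
\[
c\big((\xi,s,v),(y,e)\big)=\1\{y\ne vs\}-\eta\,e f(\xi),
\]
where $vs$ denotes concatenation. We call the first term, or the cost of \textsf{start}, the \emph{reporting cost}.

Write $X_t=(\Xi_t,S_t,V_t)$. Under the prior, $\Xi_0$ is fixed, $S_0$ is uniform and $V_0$ is empty. For $t\geq1$ the word $V_t$ is determined by $U_{t-1}$. Call $U_t$ \emph{truthful} if its report is $V_tY_t$. The warm-up policy plays \textsf{start} at time $0$ and is truthful afterwards, betting $+1$ when a bet is required.

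\emph{Step 3: the reporting cost.} Under any policy and for $t\ge1$, the variable $S_t$ is uniform and independent of $\Xi_t$ and the past. The form of $Q$ then shows that $P(S_t=Y_t)$ equals the constant $p_0=(1-\varepsilon q)/m+\varepsilon q$. It also shows that
\[
P(S_t=Y_t|I_t)-P(S_t=s|I_t)\ge\zeta\qquad\text{for }s\ne Y_t.
\]
Thus the expected reporting cost at time $t$ is at least
\begin{equation}\label{eq:report}
1-p_0+\zeta P(U_t\text{ is not truthful}),
\end{equation}
and it equals $1-p_0$ for a truthful policy.

\emph{Step 4: truthful play.} Bets do not affect the dynamics. Hence all truthful policies generate the same law of states and observations, and we write $(\bar\Xi_t,\bar Y_t)$ for a process with this law. Given $\bar Y_{[0,jn]}$, the law of $\bar\Xi_{jn+1}$ has the form $\nu+B_j\sigma$. Here
\[
B_0=\kappa\big(P(S_0=*|\bar Y_0)-1/m\big),\qquad EB_0=0,\qquad E|B_0|>0.
\]
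Let $p_y$ be the conditional probability, given $\bar Y_{[0,jn]}$, that the next $n$ observations form the word $y$. Then $M_y(\nu+B_j\sigma)=p_y\nu_y+B_j\sigma_y$. Integrating $h_y$ shows that $p_yB_{j+1}=B_j\sigma_y(h_y)$ when $y$ is observed. Iterating this identity and using \eqref{eq:h} gives
\begin{equation}\label{eq:B}
E|B_j|=\Lambda^jE|B_0|,\qquad E[B_j|\bar Y_{[1,jn]}]=0,\qquad
B_j=0\text{ if $\bar Y_{[1,jn]}$ contains $*$}.
\end{equation}
The symbol $*$ has probability $\varepsilon/m$ under $Q_\varepsilon$ in every state. So for $t=jn+1$ and every function $e$ of $\bar Y_{[0,t-1]}$,
\begin{equation}\label{eq:bet}
E\big[e\,\1\{\bar Y_t=*\}f(\bar\Xi_t)\big]=\frac\varepsilon m\|\sigma\|\,E[eB_j].
\end{equation}
Let $G_t=\frac\varepsilon m\|\sigma\|\Lambda^jE|B_0|$ for $t=jn+1$, and $G_t=0$ at other times. The truthful policy $\gamma^\circ$ that bets on the sign of $B_j$ has expected cost $1-p_0-\eta G_t$ at each time $t\geq N$.

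\emph{Step 5: window policies.} Let $\gamma$ be an $N$-window policy. By conditioning on its randomness, we may assume that it is deterministic. Let $e_t$ be its bet at time $t$, with $e_t=0$ for \textsf{start}. Let $\tau\in[N,\infty]$ be the first time at which it is not truthful. Couple its states and observations with the truthful process up to and including time $\tau$. Then
\[
E[e_tf(\Xi_t)]\le P(\tau\le t)+W_t,\qquad W_t:=E[e_t\1\{\tau>t\}f(\bar\Xi_t)].
\]
The variable $e_t\1\{\tau>t\}$ is a function of $\bar Y_{[0,t]}$. It vanishes unless $t=jn+1$ for some $j$ and $\bar Y_t=*$. Hence $W_t=0$ at other times, and $W_N\le G_N$ by \eqref{eq:bet}.

Suppose that $t=jn+1>N$. Let $H$ be the event that $t$ is the first positive time at which $\bar Y_t=*$. By \eqref{eq:B} and \eqref{eq:bet}, the complement of $H$ contributes nothing to $W_t$. On $H\cap\{\tau>t\}$, the actions $U_1,\dots,U_{t-1}$ are truthful and carry the bet $0$, so they are determined by $\bar Y_{[1,t-1]}$. Since $t-N\ge1$, so is the whole window $I_t^N$. On this event, therefore, $e_t$ equals a function $\tilde e$ of $\bar Y_{[1,t-1]}$ with $|\tilde e|\le1$. By \eqref{eq:B} and \eqref{eq:bet}, $E[\tilde e\1_Hf(\bar\Xi_t)]=0$. It follows that $W_t\le P(\tau\le t)$.

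Together with \eqref{eq:report}, these bounds give
\[
J_{\beta,N}(\gamma)-J_{\beta,N}(\gamma^\circ)\ge
\zeta E\beta^{\tau-N}-2\eta\sum_{t\ge N}\beta^{t-N}P(\tau\le t)+\eta\sum_{t>N}\beta^{t-N}G_t.
\]
The first sum equals $E\beta^{\tau-N}/(1-\beta)$, so the first two terms cancel. In the last sum keep only $t=jn+1$ with $j=\lceil N/n\rceil$. Then $t-N\le n$ and $\Lambda^j\ge r^{N+n}$. This proves (ii) with $C=\eta(\beta r)^n\frac\varepsilon m\|\sigma\|E|B_0|$.
\end{proof}

\begin{corollary}\label{cor:same}
Fix $\beta$, and let $x_N$ be any one of
\[
\sup_t\bar L_t^N,\qquad\sup_tL_t^N,\qquad\Loss_N(\tilde\varphi^N),\qquad\inf_{\gamma\ N\text{-window}}\Loss_N(\gamma).
\]
The supremum of $\limsup_Nx_N^{1/N}$ over the instances in Theorem \ref{thm:loss}(i) is $\rho(\theta,q)$.
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:loss} with \eqref{eq:KY}, and note that $L_t^N=2\bar L_t^N$ for the discrete metric.
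\end{proof}

\section{Upper Bounds on the Rate}\label{sec:upper}
\subsection{Reduction to three states}\label{sec:red}
Let $p,p'>0$ with $s=p+p'\le1$. Consider a channel with three rows $Q_+,Q_-,Q_0$, a finite output set, and contraction coefficient at most $q$. Define the following functions of the output $y$:
\begin{gather*}
R=\theta pQ_++\theta p'Q_-+(1-\theta s)Q_0,\qquad x=\theta pQ_+/R,\qquad x'=\theta p'Q_-/R,\\
m=\min(Q_+,Q_-),\qquad d_\pm=Q_\pm-m.
\end{gather*}
For a function $w$ of $(p,p')$, set
\[
(\B w)(p,p')=\theta\sup\sum_y\big[m\,w(x,x')+d_+(1-x)\,w(x,1-x)+d_-(1-x')\,w(x',1-x')\big].
\]
The supremum is over all such channels, and terms with coefficient zero are omitted.

\begin{lemma}\label{lem:bellman}
If $0<\inf w\le\sup w<\infty$ and $\B w\le\lambda w$, then $\rho\le\lambda$.
\end{lemma}
\begin{proof}
Consider pairs $(\nu,\sigma)$ on finite sets, where $\nu$ is a probability measure and $\sigma\ll\nu$ has mass zero. Using the update \eqref{eq:update}, define
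\begin{gather*}
\mathcal V_0(\nu,\sigma)=\|\sigma\|,\qquad
\mathcal W_n(\nu,\sigma)=\sup_Q\sum_y\mathcal V_n(\nu_y,\sigma_y),\\
\mathcal V_{n+1}(\nu,\sigma)=\sup_T\mathcal W_n(\nu T,\sigma T).
\end{gather*}
Here $Q$ and $T$ range over kernels into finite sets, with contraction coefficients at most $q$ and $\theta$ respectively. These functions are seminorms in $\sigma$, and $\Phi_n\le\mathcal V_n$ in every finite model.

Neither $\mathcal V_n$ nor $\mathcal W_n$ increases when a kernel $K$ is applied to the pair. For $\mathcal V_0$ this is clear. For $\mathcal V_{n+1}$ it holds because $KT$ is allowed whenever $T$ is. For $\mathcal W_n$, let $Q$ be a channel for $(\nu K,\sigma K)$, and update $(\nu,\sigma)$ with the channel $KQ$. The kernel with rows proportional to $K(x'|x)Q(y|x')$ maps $(\nu_y,\sigma_y)$ to $((\nu K)_y,(\sigma K)_y)$. So the claim follows from the one for $\mathcal V_n$.

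Let $\nu_{p,p'}=p\delta_++p'\delta_-+(1-p-p')\delta_0$ and $v_n(p,p')=\mathcal V_n(\nu_{p,p'},\delta_+-\delta_-)$. Any $\sigma$ is a nonnegative combination, of total weight $\|\sigma\|$, of differences $\delta_i-\delta_j$ with $\sigma(i)>0>\sigma(j)$. Each $(\nu,\delta_i-\delta_j)$ is the image of $(\nu_{\nu(i),\nu(j)},\delta_+-\delta_-)$ under a kernel. By Lemma \ref{lem:finite}, $a_n\le\sup v_n$.

We claim that $v_{n+1}\le\B v_n$. Two rows of an allowed $T$ can be written as $T_\pm=\theta K_\pm+(1-\theta)K'$, with probability measures $K_\pm$ and $K'$. Define $K_0$ by
\[
(1-\theta s)K_0=(1-\theta)sK'+(1-s)T_0.
\]
The kernel with rows $K_+,K_-,K_0$ maps $(\nu_{\theta p,\theta p'},\theta(\delta_+-\delta_-))$ to $(\nu_{p,p'}T,T_+-T_-)$. Thus
\[
v_{n+1}(p,p')\le\theta\,\mathcal W_n(\nu_{\theta p,\theta p'},\delta_+-\delta_-).
\]
Updating the pair on the right gives $\nu_y=\nu_{x,x'}$ and
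\[
\sigma_y=m(\delta_+-\delta_-)+d_+(\delta_+-\nu_y)-d_-(\delta_--\nu_y).
\]
The pair $(\nu_y,\delta_+-\nu_y)$ is an image of $(\nu_{x,1-x},(1-x)(\delta_+-\delta_-))$, and the last term is treated in the same way. The triangle inequality proves the claim.

Finally, $v_0=1$, and $\B$ is monotone and positively homogeneous. Hence $v_n\le\lambda^nw/\inf w$.
\end{proof}

\subsection{General channels}
Put
\[
k=\frac{q(3+q)}4.
\]
The next lemma refines the factor $2-\delta(Q)=1+q$ for a single Bayes update.

\begin{lemma}\label{lem:bayes}
With $S=\theta s$, every channel in the definition of $\B$ satisfies
\begin{align*}
A&:=\sum_y\big[m+d_+(1-x)+d_-(1-x')\big]\le1+q-kS,\\
G&:=\sum_y\big[m(2-x-x')+d_+(1-x)+d_-(1-x')\big]\le2-S.
\end{align*}
\end{lemma}
\begin{proof}
We have $G=2-\theta p\sum Q_+^2/R-\theta p'\sum Q_-^2/R$, and both sums are at least $1$ by the Cauchy--Schwarz inequality.

For $A$, note that $\sum d_+=\sum d_-=1-\sum m\le q$. On $\{d_\pm>0\}$ we have $R\le SQ_\pm+(1-S)Q_0$. Therefore
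\[
A\le1+\frac psF_++\frac{p'}sF_-,\qquad
F_\pm=\sum_{d_\pm>0}\frac{d_\pm(1-S)Q_0}{SQ_\pm+(1-S)Q_0}.
\]
By symmetry it suffices to prove $F_+\le q-kS$.

Choose a measure $0\le b\le\min(Q_0,Q_-)$ of mass $1-q$. On $\{d_+>0\}$ we have $Q_+\ge b+d_+$, so replacing $Q_+$ by $b+d_+$ does not decrease $F_+$. The resulting summand is nondecreasing in $d_+$. We may thus also replace $d_+$ by a measure $\bar d\ge d_+$ of mass exactly $q$. Put
\[
\bar R=S(b+\bar d)+(1-S)Q_0,\qquad u=\bar d/\bar R,\qquad v=b/\bar R.
\]
Under the probability measure $\bar R$ we have $Eu=q$, $Ev=1-q$ and $0\le v\le1$. The replacements give $F_+\le q-S\,E[u(u+v)]$. Finally,
\[
E[u(u+v)]=q+\Var(u+v/2)-\tfrac14\Var(v)\ge q-\tfrac14q(1-q)=k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds on $\rho$ in Theorems \ref{thm:gap} and \ref{thm:exp}(i)]
For $0\le\omega\le1/2$, let
\[
w(p,p')=1-\omega s=(1-2\omega)+\omega(2-s).
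\]
The sum in $\B w$ equals $(1-2\omega)A+\omega G$. By Lemma \ref{lem:bayes},
\[
\B w\le\theta(1+q-2q\omega)-\theta^2\big(k+(1-2k)\omega\big)s.
\]
By the intermediate value theorem there is $\omega\in(0,1/2)$ with
\[
\omega(1+q-2q\omega)=\theta\big(k+(1-2k)\omega\big).
\]
For this choice, Lemma \ref{lem:bellman} gives $\rho\le\theta(1+q-2q\omega)$. The equation for $\omega$ implies $\omega(1-\theta+q+2\theta k)\ge\theta k$. Hence
\[
\theta(1+q)-\rho\ge\frac{2qk\,\theta^2}{1-\theta+q+2\theta k}.
\]
The right side is $\frac{q^2(3+q)}{2(1+q)}\theta^2+O(\theta^3)$. It increases with $k$, and $k\ge3q/4$, so it is also at least $\frac35\theta^2q^2/(1-\theta+q)$. When $q=1$ the root is $\omega=\theta/2$. This gives $\rho(\theta,q)\le\rho(\theta,1)\le2\theta-\theta^2$.
\end{proof}

\subsection{Unrestricted channels}\label{sec:q1}
Let $q=1$ and $\theta\le1/16$. For $x\ge0$, define
\[
\ell(x)=\theta^2\sum_{j\ge1}2^{1-j}(x/\theta^2)^{2^{-j}},\qquad
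\psi(x)=x+\ell(x),\qquad \lambda_0=2-\theta-\ell(\theta).
\]
Theorem \ref{thm:exp}(ii) states that $|\rho-\theta\lambda_0|\le20\theta^3$.

The function $\ell$ is increasing and concave, with $\ell(0)=0$. So $\ell(tx)\ge t\ell(x)$ for $0\le t\le1$, and the inequality reverses for $t\ge1$. The same holds for $\psi$. Directly from the series,
\begin{equation}\label{eq:ell}
\ell(x)\le2\theta\max(\theta,\sqrt x),\qquad 2\ell(r^2)=2\theta r+\ell(\theta r)\quad(r\geq0).
\end{equation}

\begin{lemma}\label{lem:split}
For all $p,a\in(0,1)$,
\[
\psi\Big(\frac{\theta p}{a}\Big)+\psi\Big(\frac{\theta(1-p)}{1-a}\Big)\ge\theta+\ell(\theta)+2\ell\big(p(1-p)\big)-2\theta^2.
\]
\end{lemma}
\begin{proof}
By symmetry assume $p\le1/2$. Put $r=\sqrt{p(1-p)}\ge p$, $z=p(1-a)/(ar)$ and $h=1-\min(z,1/z)$. The two arguments of $\psi$ are $\theta(p+rz)$ and $\theta(1-p+r/z)$. Since $z+1/z\ge2+h^2$, their sum is at least $\theta+2\theta r+\theta rh^2$.

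If $z\le1$, the two values of $\ell$ are at least $(1-h)\ell(\theta r)$ and $\ell(\theta)$. If $z\ge1$, they are at least $\ell(\theta r)$ and $(1-rh)\ell(\theta)$, and we have $r\ell(\theta)\le\ell(\theta r)$. In both cases the left side is at least
\[
\theta+\ell(\theta)+\big[2\theta r+\ell(\theta r)\big]+\theta rh^2-h\ell(\theta r).
\]
By \eqref{eq:ell}, the bracket equals $2\ell(r^2)$, and
\[
h\ell(\theta r)\le\max\big(2\theta^2,\,2\theta h\sqrt{\theta r}\big)\le2\theta^2+\theta rh^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:exp}(ii)]
Take
\[
w(p,p')=1+\tfrac12(1-s)-\ell(pp').
\]
By \eqref{eq:ell}, $1-\theta\le w\le3/2$. Fix $p,p'$ and a channel, and write the sum in $\B w$ as $2-\Delta$. Put $M=\sum m$. Since $\sum(2m+d_++d_-)=2$,
\[
\Delta\ge\frac M2+\sum_y\big[d_+\chi(x)+d_-\chi(x')\big],\qquad
\chi(x)=x+(1-x)\ell\big(x(1-x)\big).
\]
On $[0,1]$ we have $\ell\le2\theta$, and therefore
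\[
\chi(x)\ge x+(1-x)^2\ell(x)\ge\psi(x)-2x\ell(x)\ge(1-4\theta)\psi(x).
\]
Let $\Delta_0=\theta+\ell(\theta)+2\ell(pp')$, so that $\theta\le\Delta_0\le4\theta$. We claim that
\begin{equation}\label{eq:Delta}
\Delta\ge\Delta_0-18\theta^2-4\theta(1-s).
\end{equation}
This is clear if $M=1$. Otherwise let $a=R(\{d_+>0\})\in(0,1)$, and note that $R(\{d_->0\})\le1-a$. The function $t\mapsto t\psi(\theta pt)$ is a positive combination of powers with exponents greater than $1$, so it is convex. Using $x\ge\theta pd_+/R$ and Jensen's inequality,
\[
\sum_yd_+\psi(x)\ge(1-M)\,\psi\Big(\frac{\theta p(1-M)}a\Big)\ge(1-M)^2s\,\psi\Big(\frac{\theta p/s}{a}\Big).
\]
The same bound holds for $\sum d_-\psi(x')$, with $p'$ and $1-a$ in place of $p$ and $a$. Apply Lemma \ref{lem:split} at $p/s$, and use $\ell(pp'/s^2)\ge\ell(pp')$. This gives
\begin{align*}
\Delta&\ge M/2+(1-4\theta)(1-M)^2s\,(\Delta_0-2\theta^2)\\
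&\ge M/2+\Delta_0-2\theta^2-4\theta(4\theta+2M+1-s).
\end{align*}
Since $8\theta\le1/2$, \eqref{eq:Delta} follows. As $1\le\lambda_0\le2$ and $w\geq15/16$, we conclude that
\[
\B w/\theta\le\lambda_0-2\ell(pp')+4\theta(1-s)+18\theta^2\le\lambda_0w+18\theta^2\le(\lambda_0+20\theta^2)w.
\]
Lemma \ref{lem:bellman} gives $\rho\le\theta\lambda_0+20\theta^3$.
\end{proof}

\section{Examples in Which Observations Slow Forgetting}\label{sec:ex}
In all three examples the chain resets to the state $0$ with probability $1-\theta$ at each step. This bounds its contraction coefficient by $\theta$. The observations separate the positive and negative parts of the filter error, but they never rule out a reset. Normalization then balances each part with new error at $0$, which nearly doubles the total.

\subsection{Three states: the factor $2-\delta(Q)$}
\begin{example}\label{ex:3}
Let $\X=\{0,1,2\}$ and $\Y=\{1,2,\mathsf e\}$. The channel is
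\[
Q(\mathsf e|x)=1-q,\qquad Q(1|1)=Q(2|2)=q,\qquad Q(1|0)=Q(2|0)=q/2.
\]
There are two actions. If the chain does not reset, \textsf{hold} leaves it in place and \textsf{shift} moves $x$ to $\min(x+1,2)$. The strategy plays \textsf{hold} after the observation $\mathsf e$. It plays \textsf{shift} at time $0$ and after the other observations.
\end{example}

\begin{proof}[Proof of the lower bounds on $\rho$ in Theorem \ref{thm:gap}]
Consider the pairs
\begin{equation}\label{eq:pair}
\nu=(1-p)\delta_0+p\delta_i,\qquad\sigma=\delta_i-\delta_0,\qquad i\in\{1,2\},\quad0<p<1.
\end{equation}
Let $\underline\Phi_n$ be the infimum of $\Phi_n(\nu,\sigma)$ over them. Taking $p=1/2$ and $\mu=\delta_i$ shows that $a_n\ge\underline\Phi_n/2$.

Suppose that the first observation other than $\mathsf e$ occurs at time $j$, and put $t=\theta^j$. Just before that observation, the reference law is $(1-t,\,t(1-p),\,tp)$ and the error is $(1-q)^{j-1}t(\delta_2-\delta_1)$. By \eqref{eq:update}, the observations $1$ and $2$ both lead to pairs of the form \eqref{eq:pair}, with $\sigma$ multiplied by a scalar. The absolute values of the two scalars add up to
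\[
q(1-q)^{j-1}t\Big[\frac{1-t}{1-t+2t(1-p)}+\frac{1-t}{1-t+2tp}\Big]\ge f_j:=2q(1-q)^{j-1}\theta^j(1-\theta^j).
\]
The inequality holds because the denominators add up to $2$. Hence $\underline\Phi_n\ge\sum_{j\le n}f_j\underline\Phi_{n-j}$, with $\underline\Phi_0=1$. In particular every $\underline\Phi_n$ is positive.

If $\sum_jf_jr^{-j}>1$, then some finite partial sum exceeds $1$, and induction gives $\inf_n\underline\Phi_nr^{-n}>0$. Thus $\rho\ge r$. For $r=\theta(1-q+z)$ with $z>0$,
\[
\sum_{j\ge1}f_jr^{-j}=\frac{2q}z-\frac{2q\theta}{z+(1-q)(1-\theta)}.
\]
This is strictly decreasing in $z$, and it equals $1$ at some $z_*\in(0,2q)$. Therefore
\[
\theta(1+q)-\rho\le\theta(2q-z_*)=\frac{2q\theta^2z_*}{z_*+(1-q)(1-\theta)}\le\frac{4q^2\theta^2}{1-\theta+q}.
\]
Applying this with some $q'\le q$ such that $0<q'<(1-\theta)/4$ gives $\rho(\theta,q)\ge\rho(\theta,q')>\theta$.
\end{proof}

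\begin{remark}
For $q=1$, Example \ref{ex:3} is a hidden Markov model without control, with three states and two observations. The square of its transition matrix has equal rows, so the hidden chain forgets its initial state completely in two steps. Yet the expected filter error is at least $\frac12(2\theta(1-\theta))^n$ for every $n$.
\end{remark}

\subsection{Four states: the second-order term}
The next channel comes from the case of equality in the variance bound of Lemma \ref{lem:bayes}.

\begin{example}
Let $\theta\le1/25$, $\X=\{0,1,+,-\}$ and $\Y=\{\mathsf a,\mathsf b,+,-\}$. Put $d_{\mathsf a}=q(1-q)/2$ and $d_{\mathsf b}=q(1+q)/2$. The channel is
\[
\begin{array}{c|cccc}
&\mathsf a&\mathsf b&+&-\\\hline
0&1-q&q(1-2\sqrt\theta)&q\sqrt\theta&q\sqrt\theta\\
1&1-q+d_{\mathsf a}&d_{\mathsf b}&0&0\\
+&1-q&0&q&0\\
-&1-q&0&0&q
\end{array}
\]
The first column shows that its contraction coefficient is at most $q$. An action is a map $u:\{1,+,-\}\to\{+,-\}$. If the chain does not reset, it moves from $0$ to $1$ and from $x\ne0$ to $u(x)$. The priors are $\mu=\delta_1$ and $\nu=(1-\theta)\delta_0+\theta\delta_1$. The strategy tracks the error $\sigma$ of \eqref{eq:lin}, starting from $\mu-\nu$, and takes $u(x)$ to be the sign of $\sigma(x)$, with ties broken arbitrarily.
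\end{example}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:exp}(i)]
All implied constants are absolute. Let $(\nu,\sigma)$ be the current pair, and suppose that $\nu(0)\ge1-2\theta$. After a transition, the reference law has mass $1-\theta$ at $0$, at most $\theta$ at $1$, and at most $2\theta^2$ on $\{+,-\}$. The numbers $\epsilon_y=1-\nu_y(0)$ are at most the posterior odds against $0$, so
\[
\epsilon_{\mathsf a}\le\frac{(1+q/2)\theta+2\theta^2}{1-\theta},\qquad
\epsilon_{\mathsf b}\le\frac{(1+q)\theta/2}{(1-2\sqrt\theta)(1-\theta)},\qquad
\epsilon_\pm\le\frac{2\theta^{3/2}}{1-\theta}.
\]
Each is at most $2\theta$. Hence $\nu(0)\ge1-2\theta$ holds at all times.

Let $\tau$ be the error after the transition. The strategy never merges masses of opposite signs, so
\[
\|\tau\|=\theta\|\sigma\|,\qquad\tau(0)=0,\qquad\tau(1)=\theta\sigma(0).
\]
Moreover, $\tau Q(y)=d_y\tau(1)$ for $y\in\{\mathsf a,\mathsf b\}$, and $\tau Q(\pm)=q\tau(\pm)$. Thus $\sum_y|\tau Q(y)|=2q\theta\|\sigma\|$. By \eqref{eq:update},
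\[
|\sigma_y(0)|=(1-\epsilon_y)|\tau Q(y)|,\qquad
\sum_{x\ne0}|\sigma_y(x)|\ge\sum_x|\tau(x)|Q(y|x)-\epsilon_y|\tau Q(y)|.
\]
Sum over $y$ and use the identity $d_{\mathsf a}(1+q/2)+d_{\mathsf b}(1+q)/2=k$. This gives
\[
\sum_y\|\sigma_y\|\ge\big(\theta(1+q)-O(\theta^{5/2})\big)\|\sigma\|-k\theta^2|\sigma(0)|,\qquad
\sum_y|\sigma_y(0)|\le2q\theta\|\sigma\|.
\]
Let $\omega=k\theta/(1+q)$ and $\Psi(\sigma)=\|\sigma\|-\omega|\sigma(0)|$. Then $(1-\omega)\|\sigma\|\le\Psi(\sigma)\le\|\sigma\|$, and
\begin{align*}
\sum_y\Psi(\sigma_y)&\ge\theta(1+q)\Psi(\sigma)-\big(2q\theta\omega+O(\theta^{5/2})\big)\|\sigma\|\\
&\ge\Big(\theta(1+q)-\frac{2qk}{1+q}\theta^2-O(\theta^{5/2})\Big)\Psi(\sigma).
\end{align*}
For small $\theta$ the last factor is positive, and iteration shows that it is a lower bound for $\rho$.
\end{proof}

\subsection{A controlled channel: infinitely many terms}
We use the notation of Section \ref{sec:q1}.

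\begin{example}
Take the chain of Example \ref{ex:3} under \textsf{shift}, with the channel
\[
Q(1|1)=Q(2|2)=1,\qquad Q(2|0)=u,\qquad Q(1|0)=1-u,
\]
where $u$ is the previous action. At the pair \eqref{eq:pair}, put $r=\sqrt{p(1-p)}$ and choose $u$ so that the reference probability of the observation $2$ is
\[
\theta p+(1-\theta)u=\frac p{p+r}.
\]
Up to any fixed horizon, only finitely many values of $u$ occur. Take these as the actions, and record the last action in a second coordinate of the state. This gives a finite model with $q=1$.
\end{example}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:exp}(ii)]
After the observation $y\in\{1,2\}$, the reference mass of the state $y$ is $p_y$, where
\[
p_1=\theta(1-p+r),\qquad p_2=\theta(p+r).
\]
Both numbers lie in $(0,2\theta]$. In particular they are less than $1$, which is equivalent to $u\in(0,1)$. The new pair has the form \eqref{eq:pair}, with $\sigma$ multiplied by $\pm\theta(1-p_y)$.

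For $p\le2\theta$ we have $p_1\le(1+\sqrt p)\theta$ and $p_2\le(1+\sqrt p)\theta\sqrt p$. By \eqref{eq:ell},
\begin{align*}
\sum_y(1-p_y)\big(1-\ell(p_y)\big)
&\ge2-\theta-2\theta\sqrt p-(1+\sqrt p)\big(\ell(\theta)+\ell(\theta\sqrt p)\big)\\
&\ge\lambda_0-2\ell(p)-6\theta^2\\
&\ge(\lambda_0-20\theta^2)\big(1-\ell(p)\big).
\end{align*}
The last step uses $2-\lambda_0+20\theta^2\le3\theta$ and $\ell(p)\le2\theta$. Start from $p=\theta$ and $\mu=\delta_i$, and iterate. For every $n$,
\[
a_n\ge(1-\theta)\big(1-\ell(\theta)\big)(\theta\lambda_0-20\theta^3)^n.\qedhere
\]
\end{proof}

\begin{remark}
This example explains the exponents in Theorem \ref{thm:exp}(ii). To leading order, the observation $1$ resets $p$ to $\theta$, and the observation $2$ maps $p$ to $\theta\sqrt p$. Each observation carries half of the error. After a $1$ followed by $j-1$ observations equal to $2$, we have $p\approx\theta^{2-2^{1-j}}$. These histories carry a fraction $2^{-j}$ of the error, and on them the growth factor drops by about $2\theta^2\sqrt p=2\theta^{3-2^{-j}}$.
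\end{remark}

\section{Implications on Learning}
Finite window Q-learning \cite{KY23,DKY} returns an $N$-window policy. Theorem \ref{thm:loss}(ii) applies to this policy, and to any other window policy trained on independent data, however large the sample.

For fixed $\beta$ and $\|c\|_\infty$, Theorem \ref{thm:loss}(i) shows that a window of length
\[
N=(1+o(1))\,\frac{\log(1/\epsilon)}{\log(1/\rho(\theta,q))}
\]
suffices for loss $\epsilon$ under Assumption \ref{ass}, as $\epsilon\to0$. By part (ii), no smaller coefficient of $\log(1/\epsilon)$ works throughout the class. This remains true if one allows an additive constant that depends on the model.

\section{Conclusion}
In the class of \cite{DKY}, the loss of the best window policy and the two filter stability terms have the same worst-case exponential rate. That rate differs from $\frac{\alpha D}2(2-\delta(Q))$ by a quantity of order $\theta^2q^2/(1-\theta+q)$, and for unrestricted channels it is not an algebraic function of $\theta$.

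We have not determined $\rho$ exactly at a fixed $\theta$. Near $\theta=1$, the bound of \cite{BK}, applied to the finite models of Theorem \ref{thm:loss}(ii), gives $\rho\le\sqrt\theta$. Hence $(1-\rho)/(1-\theta)$ lies between $1/2$ and $1$. Its limiting behavior as $\theta\to1$ remains open.

\end{document}
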